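\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{enumitem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand*{\tran}{^{\mkern-1.5mu\mathsf{T}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{One Exact Hessian Generically Determines the Optimal Linear Quadratic Regulator with at Least Three Inputs and Five States}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Newton's method for the linear quadratic regulator (LQR) converges quadratically near the optimum. For general smooth objectives, no update built from the gradient and Hessian at one point has higher order. We show that for LQR the limit depends on the number of inputs. With at least five states and three inputs, for almost every plant and stabilizing gain, the exact gradient and Hessian at that gain determine the dynamics up to sign and the whole cost function up to a constant. Hence a single update, with no other knowledge of the model, returns the optimal gain. With two inputs and at least five states, finitely many candidates generically remain, and one more cost value selects the right one. These results concern information and do not give an efficient algorithm. In contrast, with one input and at least two states, no one-point update is faster than quadratic uniformly on any open set of plants. The same lower bound holds whenever there are fewer inputs than states and the Hessian is replaced by its Gauss--Newton part.
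\end{abstract}

\end{frontmatter}

\section{Introduction}
Many feedback controllers are designed by adjusting the parameters of a policy according to derivatives of a long-run cost. The linear quadratic regulator (LQR) is the standard problem on which such methods are compared. Its cost is nonconvex in the gain, but it has a single stationary point and explicit derivatives~\citep{fazel2018,bu2019}.

Curvature speeds these methods up. The Gauss--Newton method with unit step is the policy iteration of~\cite{hewer1971}, which converges quadratically. The Hessian of the LQR cost appears in~\cite{bu2019}. Starting from the decomposition of~\cite{kordabad2022}, \cite{valaei2025} write it, for discounted problems, as the Gauss--Newton matrix $H$ plus an explicit distributional term $\gamma\Lambda$, and use it in Newton's method. The local rate is again quadratic. Cubic convergence is attained by the midpoint iteration of~\cite{gravell2021}, at the price of a further policy evaluation at a second gain in every step.

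This raises the question of how much any method can gain from $\Lambda$. General theory suggests that the order cannot improve. For smooth equations, an iteration without memory that uses one value and one Jacobian has order at most two~\citep{traub1964,wozniakowski1975}. For smooth strongly convex minimization in high dimension, no fixed number of Hessians lets a deterministic method reach every accuracy~\citep{arjevani2019}. However, these bounds rest on perturbing the objective freely, while LQR costs form a finite-dimensional family.

For such a family the question is one of identifiability. \cite{sontag2002} shows that $2r+1$ generic experiments identify an analytic model with $r$ parameters as far as it can be identified. Identifiability of linear dynamics from stationary covariances is studied by~\cite{dettling2022} under sparsity constraints and by~\cite{salehkaleybar2026} with interventions. As is customary in that literature, we certify a generic rank at one special point. Our data are different: there is one policy and no sparsity, and the state covariance is not observed.

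In this paper, we show that for multi-input plants the data of a single Newton step generically contain the solution of the problem, and that this fails with one input or without $\Lambda$.

\textbf{Contributions.}
Let $n$ and $m$ be the numbers of states and inputs. i) For $n\ge5$ and $m\ge3$, the gradient and Hessian at one gain determine the optimal gain, for almost every plant and stabilizing gain. For $n\ge5$ and $m=2$, the same is true after one more cost evaluation. ii) For $n\ge2$ and $m=1$, no one-point update is faster than quadratic uniformly on an open set of plants, even if it receives $H$ and $\Lambda$ separately. iii) For every $m<n$, the same lower bound holds if $\Lambda$ is withheld. All derivatives are assumed exact, and the arithmetic cost of an update is not restricted.

\textbf{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results, Section~\ref{sec:example} gives two explicit plants that no one-point update can tell apart, and Section~\ref{sec:conclusions} concludes. The two theorems are proved in the appendices.

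\textbf{Notation.}
The standard basis vectors are $e_i$, the spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Frobenius norm. For vectors, $\xi\odot\zeta\coloneqq\xi\zeta\tran+\zeta\xi\tran$. Transposition never includes complex conjugation. If $I-F\otimes F$ is invertible, $L_F(Y)$ denotes the solution of $X=FXF\tran+Y$. ``Almost every'' refers to Lebesgue measure.

\section{Preliminaries and Background}
\label{sec:prelim}
Consider the system $s_{k+1}=As_k+Ba_k+w_k$ with $s_k\in\mathbb{R}^n$, $a_k\in\mathbb{R}^m$, and independent zero-mean noise of covariance $\Sigma_w$. Fix $\gamma\in(0,1)$. The policy $a_k=-Ks_k$ has cost
\begin{equation*}
J(K)=\mathbb{E}\sum_{k\ge0}\gamma^k\big(s_k\tran Qs_k+a_k\tran Ra_k\big).
\end{equation*}
The distributions enter only through $W\coloneqq\mathbb{E}[s_0s_0\tran]+\frac{\gamma}{1-\gamma}\Sigma_w$. We absorb the discount factor by setting
\begin{equation*}
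F\coloneqq\sqrt\gamma\,(A-BK),\qquad \bar B\coloneqq\sqrt\gamma\,B,
\end{equation*}
and call $K$ \emph{stabilizing} if $\rho(F)<1$.

\begin{Definition}[Plants and pairs]
A \emph{plant} is a tuple $\omega=(A,B,Q,R,W)$ with $Q,R,W\succ0$ that has a stabilizing gain. A \emph{pair} $(\omega,K)$ consists of a plant and one of its stabilizing gains.
\end{Definition}

Plants and pairs form open subsets of Euclidean spaces. The set of plants is connected, because $\sqrt\gamma A=F+\bar BK$ and $\{F:\rho(F)<1\}$ is star-shaped. We use the following standard facts~\citep{fazel2018,bu2019}. The stabilizing gains of a plant form a connected set, $J$ tends to infinity at its boundary, and the optimal gain $K^\star=K^\star(\omega)$ is the only stationary point. The Hessian there is positive definite, so $K^\star$ is analytic in $\omega$.

For a pair $(\omega,K)$, define
\begin{align*}
P&=Q+K\tran RK+F\tran PF, & \Sigma&=W+F\Sigma F\tran,\\
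S&=RK-\bar B\tran PF, & G&=R+\bar B\tran P\bar B .
\end{align*}
Then $J=\tr(PW)$ and, with respect to $\mathrm{vec}(K)$,
\begin{equation*}
\nabla J=2\,\mathrm{vec}(S\Sigma),\qquad \nabla^2J=H+\gamma\Lambda,
\end{equation*}
where $H=2\,\Sigma\otimes G$~\citep{valaei2025}.

Let $K+E$ be stabilizing, put $F_E=F-\bar BE$, and write its value matrix as $P-X_E$. Subtracting the two Lyapunov equations gives
\begin{equation}
X_E=F_E\tran X_EF_E-\big(E\tran S+S\tran E+E\tran GE\big).
\label{eq:XE}
\end{equation}
Taking the trace against $W$ gives the cost difference formula of~\cite{fazel2018},
\begin{equation}
J(K+E)-J(K)=\tr\big[\Sigma_E(2E\tran S+E\tran GE)\big],
\label{eq:diff}
\end{equation}
where $\Sigma_E=L_{F_E}(\Sigma-F\Sigma F\tran)$. Thus the \emph{local model}
\begin{equation*}
x\coloneqq(F,\bar B,S,\Sigma,G)
\end{equation*}
determines the function $J(K+\cdot)-J(K)$, its domain, and the optimal step $K^\star-K$. These are unchanged under
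\begin{equation}
(F,\bar B)\mapsto-(F,\bar B),\quad (S,\Sigma,G)\mapsto(S/c,\,c\Sigma,\,G/c).
\label{eq:sym}
\end{equation}

\begin{Definition}[One-point updates]
A \emph{one-point update} is any map $\Phi$ from a specified list $\mathcal I(\omega,K)$ of quantities at the current gain to a new gain. It is \emph{exact} at a pair if it returns $K^\star(\omega)$. It is \emph{superquadratic} on a set $\mathcal N$ of plants if
\begin{equation*}
\|\Phi(\mathcal I(\omega,K))-K^\star(\omega)\|=o\big(\|K-K^\star(\omega)\|^2\big)
\end{equation*}
as $\|K-K^\star(\omega)\|\to0$, uniformly over $\omega\in\mathcal N$.
\end{Definition}

The update sees the plant only through $\mathcal I$. Newton's method uses $(K,\nabla J,\nabla^2J)$, and Gauss--Newton uses $(K,\nabla J,H)$.

\section{Optimal One-Point Updates for LQR}
\label{sec:main}

\subsection{Block Form of the Hessian in LQR}
We group the entries of the Hessian by input. Let $b_i$ be the columns of $\bar B$ and $\sigma_i\tran$ the rows of $S$. Define the $n\times n$ matrix $N(\sigma,b)$ by
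\begin{equation}
N(\sigma,b)\,\eta\coloneqq L_F(b\odot F\Sigma\eta)\,\sigma\quad\text{for all }\eta.
\label{eq:N}
\end{equation}
For $\rho(F)<1$, expanding $L_F$ gives
\begin{equation}
N(\sigma,b)=\sum_{l\ge0}\big[(\sigma\tran F^lb)I+F^lb\sigma\tran\big]F^{l+1}\Sigma .
\label{eq:series}
\end{equation}

\begin{Lemma}[Input blocks]
\label{lem:blocks}
If the entries of $K$ are ordered by rows, the $(i,j)$ block of $\frac12\nabla^2J$ is
\begin{equation}
\cH_{ij}=G_{ij}\Sigma-N(\sigma_i,b_j)-N(\sigma_j,b_i)\tran .
\label{eq:blocks}
\end{equation}
The first term comes from $H$ and the others from $\gamma\Lambda$.
\end{Lemma}
\begin{pf}
Let $\eta_j\tran$ be the rows of $E$. Then
$\Sigma_E=\Sigma-\sum_jL_F(b_j\odot F\Sigma\eta_j)+O(\|E\|^2)$.
The quadratic part of~\eqref{eq:diff} is therefore $\sum_{i,j}\eta_i\tran[G_{ij}\Sigma-2N(\sigma_i,b_j)]\eta_j$. Symmetrizing gives~\eqref{eq:blocks}. \hfill$\blacksquare$
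\end{pf}

For fixed $m$ and large $n$, the Hessian has about $m^2n^2/2$ distinct entries and the local model has about $3n^2/2$. This count suggests a threshold between one and two inputs.

\subsection{Exact Solution from One Hessian}
\begin{theorem}[One Hessian suffices]
\label{thm:exact}
Let $n\ge5$ and $m\ge2$. For almost every pair $(\omega,K)$ the following holds. Call a plant $\tilde\omega$ of the same dimensions \emph{consistent} if $K$ stabilizes it and its cost $\tilde J$ has the same gradient and Hessian at $K$ as $J$.
\begin{enumerate}[label=(\roman*)]
\item If $m\ge3$, every consistent plant satisfies
\begin{equation}
(\tilde A,\tilde B)=\pm(A,B),\quad \tilde J-J\equiv\mathrm{const},
\label{eq:conclusion}
\end{equation}
and $K^\star(\tilde\omega)=K^\star(\omega)$.
\item If $m=2$, the same holds for the consistent plants near $\omega$. The consistent plants have only finitely many cost functions up to additive constants. For almost every small $E$, all those that also match $J(K+E)-J(K)$ have optimal gain $K^\star(\omega)$.
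\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:exact}. \hfill$\blacksquare$
\end{pf}

For $m\ge3$ and $n\ge5$, consider the update that picks any plant consistent with $(K,\nabla J,\nabla^2J)$ and returns its optimal gain. It uses the same data as Newton's method, and it is exact at almost every pair. It is given none of $A,B,Q,R,W$, nor the splitting of the Hessian into $H$ and $\gamma\Lambda$. The gain $K$ need not be close to $K^\star$.

\begin{Remark}
The exceptional pairs lie in a proper algebraic set, so the conclusions also hold on an open dense set of pairs. No genericity is required of the competing plant $\tilde\omega$. Finding a consistent plant means solving the rational equations~\eqref{eq:blocks}, and we make no claim about the cost or the conditioning of that computation.
\end{Remark}

\subsection{Optimality of Quadratic Convergence}
For the lower bounds we first expand the optimal step.

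\begin{Lemma}[Optimal step]
\label{lem:step}
Near any $(F,\bar B,G,\hat S)$ with $\rho(F)<1$ and $G\succ0$, and for small $\eps$, there is an analytic function $\psi(\eps,F,\bar B,G,\hat S)$ such that every pair with these $F,\bar B,G$ and with $S=\eps\hat S$ satisfies
\begin{equation}
K^\star=K-\eps\,G^{-1}\hat S-\eps^2G^{-1}\psi .
\label{eq:step}
\end{equation}
At $\eps=0$, $\psi=\bar B\tran XF$, where $X=F\tran XF+\hat S\tran G^{-1}\hat S$.
\end{Lemma}
\begin{pf}
The matrix $S$ of the gain $K+E$ equals $S+GE+\bar B\tran X_EF_E$. Set it to zero and adjoin~\eqref{eq:XE}. At $\eps=0$ this system has the solution $(E,X_E)=(0,0)$, with a block triangular and invertible Jacobian. The implicit function theorem gives an analytic solution. The gain $K+E$ is stabilizing and stationary, so it is $K^\star$. Since $E=O(\eps)$, equation~\eqref{eq:XE} gives $X_E=O(\eps^2)$. Hence $E=-\eps G^{-1}\hat S+O(\eps^2)$, and then $X_E=\eps^2X+O(\eps^3)$. Take $\psi=\eps^{-2}\bar B\tran X_EF_E$. \hfill$\blacksquare$
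\end{pf}

The Gauss--Newton update $K-G^{-1}S$ omits only the last term of~\eqref{eq:step}. The next theorem gives two situations in which that term cannot be recovered. It uses the method of indistinguishable problems of~\cite{wozniakowski1975}, with both problems required to be LQR plants.

\begin{theorem}[Order two is optimal]
\label{thm:lower}
Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $m=1$, $n\ge2$, and $\mathcal I=(K,J,\nabla J,H,\Lambda)$; or
\item $m<n$ and $\mathcal I=(K,J,\nabla J,H)$.
\end{enumerate}
For almost every plant $\omega$ and every neighborhood $\mathcal N$ of $\omega$, there are $D\neq0$ and $c>0$ with the following property. For each small $\eps>0$, some plant $\omega_\eps\in\mathcal N$ has the same information $\mathcal I$ as $\omega$ at $K^\star(\omega)+\eps D$, and
\begin{equation}
c\,\eps^2\le\|K^\star(\omega_\eps)-K^\star(\omega)\|\le\eps^2/c .
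\label{eq:gap}
\end{equation}
No update based on $\mathcal I$ is superquadratic on a nonempty open set of plants, and none is exact at almost every pair.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:lower}. \hfill$\blacksquare$
\end{pf}

Thus, for single-input plants with $n\ge2$, the term $\Lambda$ cannot raise the order that Gauss--Newton already attains. For $3\le m<n$ and $n\ge5$, it is what separates quadratic convergence from generic solution in one step.

\section{Analytical Example}
\label{sec:example}
Let $n=2$, $m=1$ and $K=[\,2\eps\;\;\frac12\,]$. We specify two plants through their quantities at $K$. The first has $\bar B=e_1$, $R=\frac12$ and
\begin{equation*}
F=\begin{bmatrix}0&1/2\\0&0\end{bmatrix},\qquad
P=\begin{bmatrix}1/2&0\\0&13/40\end{bmatrix}.
\end{equation*}
The second has $\bar B=\frac32e_1$, $R=\frac25$ and
\begin{equation*}
F=\begin{bmatrix}0&1/2\\-1/2&0\end{bmatrix},\qquad
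P=\frac1{15}\begin{bmatrix}4&4\eps\\4\eps&10\end{bmatrix}.
\end{equation*}
In both cases set $\sqrt\gamma A=F+\bar BK$, $W=I-FF\tran\succ0$, and $Q=P-F\tran PF-K\tran RK$. At $\eps=0$ the matrices $Q$ are $\diag(\frac12,\frac3{40})$ and $\diag(\frac1{10},\frac12)$, so both tuples are plants for small $\eps$.

Both have $\Sigma=I$, $G=1$, $S=[\,\eps\;\;0\,]$ and $J=\frac7{10}$. Since $F^2=0$ and $F^2=-\frac14I$, respectively, the series~\eqref{eq:series} sums to
\begin{equation*}
N=\eps\begin{bmatrix}0&1\\0&0\end{bmatrix}\quad\text{and}\quad
N=\eps\begin{bmatrix}0&8/5\\-3/5&0\end{bmatrix}.
\end{equation*}
These have the same symmetric part, so the two plants share $J$, $\nabla J$, $H$ and $\Lambda$ at $K$. By Lemma~\ref{lem:step}, their optimal gains are, up to $O(\eps^3)$,
\begin{equation*}
\big[\,\eps\;\;\;\tfrac12-\tfrac12\eps^2\,\big]\quad\text{and}\quad
\big[\,\eps\;\;\;\tfrac12-\tfrac45\eps^2\,\big].
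\end{equation*}
Every one-point update based on these data therefore errs by at least $\frac3{20}\eps^2-O(\eps^3)$ on one of them.

Padding $A$, $B$, $K$ with zeros and $Q$, $R$, $W$ with identity blocks extends the example to all $n\ge2$ and $m\ge1$. Hence ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:exact}(i).

\section{Conclusions}
\label{sec:conclusions}
With at least five states and three inputs, one exact gradient and Hessian generically determine the optimal regulator. With one input and at least two states, they cannot improve on the quadratic order of Gauss--Newton. We have not decided whether the extra cost value is needed for two inputs, and Theorem~\ref{thm:exact} does not cover $n\le4$. Other open problems are to compute the exact update in polynomial time and to find how many Hessians a generic single-input plant requires.

\appendix
\section{Proof of Theorem~\ref{thm:exact}}
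\label{app:exact}
We use two lemmas. The first says that two inputs determine the local model up to finitely many choices. The second recovers $F$ from its Lyapunov operator. A third input then removes the finite ambiguity.

Use the scaling in~\eqref{eq:sym} to normalize $\Sigma_{11}=1$. Let $\cX_m$ be the affine space of all \emph{complex} tuples $(F,\bar B,S,\Sigma,G)$ with $\Sigma,G$ symmetric and $\Sigma_{11}=1$. By~\eqref{eq:N} and~\eqref{eq:blocks},
\begin{equation*}
\Psi_m(x)\coloneqq\big(S\Sigma,\,(\cH_{ij})_{i,j}\big)
\end{equation*}
is a rational map on $\cX_m$. We take its domain $\mathcal D$ to be the set where $I-F\otimes F$ is invertible. The normalized local model of every pair lies in $\mathcal D$.

\begin{Lemma}[Two inputs]
\label{lem:rank}
For $n\ge5$, the differential of $\Psi_2$ is injective on a nonempty Zariski open subset of $\cX_2$.
\end{Lemma}
\begin{pf}
It suffices to find one point of injectivity, and this point need not come from a plant.

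\emph{Step 1: a deformation.}
Drop the normalization of $\Sigma$, and multiply the $l$-th term of~\eqref{eq:series} by $\tau^l$. This gives a map $\hat\Psi(\tau,x)$ of $\dim\cX_2+2$ variables, analytic near $\tau=0$. For $\tau\ne0$, its value is that of $\Psi_2$ at the normalization of $(\sqrt\tau F,\bar B/\sqrt\tau,S,\Sigma,G)$. Since rank is lower semicontinuous, it is enough to find a point with $\tau=0$ and $\Sigma=I$ at which $\dim\ker\mathrm d\hat\Psi\le2$.

Put $C=F\Sigma$, $M=S\bar B$ and $t_i=C\tran\sigma_i$. At $\tau=0$,
\begin{equation}
\cH_{ij}=G_{ij}\Sigma-M_{ij}C-M_{ji}C\tran-b_jt_i\tran-t_jb_i\tran .
\label{eq:tau0}
\end{equation}
Choose $\Sigma=I$, $G=\diag(1,0)$, $b_1=e_1$, $b_2=e_2$, and
\begin{equation*}
\sigma_1=e_2+e_3,\qquad \sigma_2=-e_1+e_2+e_4 .
\end{equation*}
Then $M_{11}=0$, $M_{12}=-M_{21}=1$ and $M_{22}=1$. Call a variation in $\ker\mathrm d\hat\Psi$ \emph{reduced} if $\delta G_{11}=\delta M_{22}=0$. We will choose $F$ so that every reduced variation vanishes. Note that $\delta(S\Sigma)=0$ means
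\begin{equation}
\delta\sigma_i=-\delta\Sigma\,\sigma_i .
\label{eq:dsigma}
\end{equation}

\emph{Step 2: four states and $\delta\tau=0$.}
Let $n=4$ and $F=\diag(0,0,1,1)$, so that $t_1=e_3$ and $t_2=e_4$. Consider a reduced variation with $\delta\tau=0$, and write
\begin{gather*}
h=\delta G_{12},\qquad g=\delta G_{22},\qquad \mu=\delta M_{11},\\
r=h-\delta M_{12}-\delta M_{21}.
\end{gather*}
The equation $\delta(\cH_{12}+\cH_{21})=0$ says that the matrix $[\,\delta t_2\;\,\delta t_1\;\,\delta b_2\;\,\delta b_1\,]$ has symmetric part $\diag(h,h,r,r)$. Hence, for some scalars $\alpha,\beta,p,q,u,v$,
\begin{equation*}
[\,\delta t_2\;\,\delta t_1\;\,\delta b_2\;\,\delta b_1\,]=
\begin{bmatrix}
h&-\beta&p&u\\ \beta&h&v&q\\ -p&-v&r&\alpha\\ -u&-q&-\alpha&r
\end{bmatrix}.
\end{equation*}
Let $d=u-v$. The equation $\delta\cH_{11}=0$ reads $\delta\Sigma=2\mu C+\delta(b_1\odot t_1)$, that is,
\begin{equation*}
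\delta\Sigma=\begin{bmatrix}
-2\beta&h&d&-q\\ h&0&q&0\\ d&q&2\mu+2\alpha&r\\ -q&0&r&2\mu
\end{bmatrix}.
\end{equation*}
The equations $\delta\cH_{22}=0$ and $\delta\cH_{12}=0$ read
\begin{align*}
\delta C\tran+\delta C&=gI-\delta(b_2\odot t_2),\\
\delta C\tran-\delta C&=\delta(b_2t_1\tran+t_2b_1\tran)-\diag(h,h,r,r),
\end{align*}
and their sum is
\begin{equation*}
2\,\delta C\tran=\begin{bmatrix}
g&-h&p&-p\\ -h&g-2\beta&p&d-q\\ -p&p&g&-r\\ -p&d+q&-r&g+2\alpha
\end{bmatrix}.
\end{equation*}
By~\eqref{eq:dsigma}, $\delta t_i=\delta C\tran\sigma_i-C\,\delta\Sigma\,\sigma_i$. The four components for $i=1$, followed by the four for $i=2$, are
\begin{subequations}
\begin{align}
-2\beta&=p-h,\label{e1}\\
2h&=g+p-2\beta,\label{e2}\\
-2v&=g+p-2q-4\mu-4\alpha,\label{e3}\\
3r&=d+3q,\label{e4}\\
3h&=-g-p,\label{e5}\\
4\beta&=h+g+d-q,\label{e6}\\
3r&=4p+2d-2q,\label{e7}\\
-2u&=g+p+d-q+2\alpha-4\mu.\label{e8}
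\end{align}
\end{subequations}
Likewise, $\delta M_{ii}=\sigma_i\tran\delta b_i-b_i\tran\delta\Sigma\,\sigma_i$ gives
\begin{equation}
\mu=q+\alpha-h-d,\qquad v=p+\alpha-h .
\label{e9}
\end{equation}
From~\eqref{e5}, \eqref{e2} and~\eqref{e1} we obtain $\beta=-\frac52h$, $p=6h$ and $g=-9h$. Then~\eqref{e6}, \eqref{e7} and~\eqref{e4} give $r=\frac{20}3h$, $q=\frac{11}2h$ and $d=\frac72h$. Subtracting~\eqref{e3} from~\eqref{e8} gives $6\alpha=-3d-q$, so $\alpha=-\frac83h$. By~\eqref{e9}, $\mu=-\frac53h$ and $v=\frac73h$. Now~\eqref{e3} becomes $-\frac{14}3h=\frac{10}3h$. Therefore $h=0$, and all the scalars vanish. So do $\delta G$, $\delta\bar B$, $\delta\Sigma$, $\delta S$, $\delta C$ and $\delta F=\delta C-F\,\delta\Sigma$.

This injectivity persists under small changes of $F$. Fix a nearby $4\times4$ matrix $F_0$ for which it holds, for which $b_1,b_2,t_1,t_2$ remain a basis, and for which
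\begin{equation*}
\nu\coloneqq\sigma_1\tran F_0b_2+\sigma_2\tran F_0b_1\neq0 .
\end{equation*}
At $F_0$, the reduced variations form a space $\mathcal R$ of dimension at most one, and its nonzero elements have $\delta\tau\ne0$.

\emph{Step 3: at least five states.}
Take $F=\diag(F_0,\lambda I_{n-4})$ and consider a reduced variation. Write $\equiv$ for equality modulo matrices that are block diagonal for the splitting $n=4+(n-4)$. The matrices $I$, $C$ and $\partial_\tau\cH_{ij}$ are block diagonal, so~\eqref{eq:tau0} gives
\begin{gather*}
\delta(b_1\odot t_2+b_2\odot t_1)\equiv0,\qquad
\delta\Sigma\equiv\delta(b_1\odot t_1),\\
2\,\delta C\tran\equiv\delta(b_2t_1\tran+t_2b_1\tran)-\delta(b_2\odot t_2).
\end{gather*}
Since $b_1,b_2,t_1,t_2$ are independent, the first relation forces the last $n-4$ entries of $\delta b_i$ and $\delta t_i$ to vanish. Then $\delta\Sigma$, $\delta C$ and $\delta F$ are block diagonal, and the last $n-4$ entries of $\delta\sigma_i$ vanish by~\eqref{eq:dsigma}.

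The upper blocks, together with $\delta G$ and $\delta\tau$, thus form an element of $\mathcal R$. The lower block of $\delta(\cH_{12}+\cH_{21})=0$ adds the condition
\begin{equation*}
\delta G_{12}-(\delta M_{12}+\delta M_{21})\lambda-\nu\,\delta\tau\,\lambda^2=0 .
\end{equation*}
The space $\mathcal R$ does not depend on $\lambda$. If it has a nonzero generator, the left side is a nonzero polynomial in $\lambda$ for that generator, and we choose $\lambda$ outside its roots. Then the element of $\mathcal R$ must be zero. Finally, the lower blocks of $\delta\cH_{11}$, $\delta\cH_{22}$ and $\delta\cH_{12}$ show that those of $\delta\Sigma$, $\delta C+\delta C\tran$ and $\delta C-\delta C\tran$ vanish. Hence the whole variation is zero. \hfill$\blacksquare$
\end{pf}

\begin{Lemma}[Recovering the closed loop]
\label{lem:rigid}
Let $n\ge2$. Suppose that $F$ and $\tilde F$ are invertible, that $L_F$ and $L_{\tilde F}$ are defined, and that $\tilde F$ is not a multiple of $I$. If a matrix $U$ satisfies
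\begin{equation}
L_F(\xi\odot F\eta)=L_{\tilde F}(U\xi\odot\tilde F\eta)\quad\text{for all }\xi,\eta,
\label{eq:rigid}
\end{equation}
then $\tilde F=\pm F$.
\end{Lemma}
\begin{pf}
With $V=\tilde FF^{-1}$, we have $L_F(\xi\odot\zeta)=L_{\tilde F}(U\xi\odot V\zeta)$ for all $\xi,\zeta$. Taking $\zeta=\xi$ shows that $U$ is invertible. The left side is symmetric in $\xi$ and $\zeta$, so $T=U^{-1}V$ satisfies $\xi\odot T\zeta=\zeta\odot T\xi$. View both sides as products of two linear forms. For independent $\xi,\zeta$, unique factorization shows that $T\zeta$ is parallel to $\zeta$. Hence $T=cI$ with $c\neq0$, so $\tilde F=c\,UF$, and $L_F(Y)=c\,L_{\tilde F}(UYU\tran)$ for all symmetric $Y$.

Substitute $Y=X-FXF\tran$ and apply $L_{\tilde F}^{-1}$. This gives
\begin{equation*}
X=c\,UXU\tran+(1-c^{-1})\,\tilde FX\tilde F\tran
\end{equation*}
for all symmetric $X$. Take $X=\xi\xi\tran$. If $c\ne1$, the right side has rank two unless $U\xi$ and $\tilde F\xi$ are parallel, and then both must be parallel to $\xi$. This would make $\tilde F$ a multiple of $I$. Therefore $c=1$ and $U\xi=\pm\xi$ for all $\xi$, so $U=\pm I$. \hfill$\blacksquare$
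\end{pf}

We can now prove Theorem~\ref{thm:exact}.

\begin{pf}
\emph{Step 1: the generic set.}
For $i<j$, let $x^{ij}\in\cX_2$ be obtained from $x\in\cX_m$ by keeping only inputs $i$ and $j$. By~\eqref{eq:blocks}, $\Psi_2(x^{ij})$ is part of $\Psi_m(x)$. Let $\mathcal U\subset\mathcal D$ be the set where $\Sigma$ and $F$ are invertible, $F$ is not a multiple of $I$, and $\mathrm d\Psi_2$ is injective at every $x^{ij}$. By Lemma~\ref{lem:rank}, it is a nonempty Zariski open set. Every coordinate of $x$ occurs in some $x^{ij}$, so $\mathrm d\Psi_m$ is injective on $\mathcal U$.

We use three standard facts~\citep{mumford1976}. The Zariski closure $\mathcal Z$ of $\Psi_m(\mathcal D)$ is irreducible, and its dimension is the generic rank of $\Psi_m$, here $\dim\cX_m$. The singular locus of $\mathcal Z$ has smaller dimension. The closure of $\Psi_m(\mathcal D\setminus\mathcal U)$ also has smaller dimension, since regular maps do not increase dimension. Let $\mathcal V$ consist of the $x\in\mathcal D$ whose image avoids these two subsets. It is a nonempty Zariski open set.

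Let $x\in\mathcal V$. The fiber of $\Psi_m$ through $x$ lies in $\mathcal U$. Its points are therefore isolated, and it is finite. If $\tilde x$ lies in this fiber, then $\Psi_m$ maps neighborhoods of $x$ and of $\tilde x$ biholomorphically onto the same open subset of $\mathcal Z$. So there is a holomorphic map $\varphi$ on a polydisc around $x$ with
\begin{equation*}
\varphi(x)=\tilde x,\qquad\Psi_m\circ\varphi=\Psi_m .
\end{equation*}

\emph{Step 2: the fiber for $m\ge3$.}
Denote the components of $\varphi$ by tildes. We have $\Psi_2(\varphi(y)^{ij})=\Psi_2(y^{ij})$, and $\Psi_2$ is injective near $\tilde x^{ij}$. After shrinking the polydisc, $\varphi(y)^{ij}$ therefore depends only on $y^{ij}$. A component that belongs to several pairs of inputs depends only on the variables that those pairs share. Since $m\ge3$,
\begin{itemize}
\item $\tilde F$ and $\tilde\Sigma$ depend only on $(F,\Sigma)$;
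\item $\tilde b_i$ and $\tilde\sigma_i$ depend only on $(F,\Sigma,b_i,\sigma_i,G_{ii})$.
\end{itemize}
Consider the identity
\begin{multline}
G_{12}\Sigma-N(\sigma_1,b_2)-N(\sigma_2,b_1)\tran\\
=\tilde G_{12}\tilde\Sigma-\tilde N(\tilde\sigma_1,\tilde b_2)-\tilde N(\tilde\sigma_2,\tilde b_1)\tran,
\label{eq:12}
\end{multline}
where $\tilde N$ is formed with $\tilde F$ and $\tilde\Sigma$. Differentiating in $G_{12}$ shows that $\Sigma$ is a multiple of $\tilde\Sigma$. The normalization gives $\tilde\Sigma=\Sigma$, and then $\tilde S\tilde\Sigma=S\Sigma$ gives $\tilde S=S$.

Next, differentiate~\eqref{eq:12} in $b_2$ along a vector $\xi$. With $U=\partial\tilde b_2/\partial b_2$, we find that $N(\sigma_1,\xi)-\tilde N(\sigma_1,U\xi)$ is a multiple of $\Sigma$. Let $\sigma_1$ vary while the other coordinates stay at $x$. Neither $U$ nor $\tilde F$ changes, so this difference is linear in $\sigma_1$. It thus equals $(z\tran\sigma_1)\Sigma$ for a vector $z$ that depends only on $\xi$. By~\eqref{eq:N} and the invertibility of $\Sigma$,
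\begin{equation*}
L_F(\xi\odot F\eta)-L_{\tilde F}(U\xi\odot\tilde F\eta)=\eta z\tran\quad\text{for all }\eta .
\end{equation*}
The left side is symmetric for every $\eta$, so $z=0$. This is~\eqref{eq:rigid}, and Lemma~\ref{lem:rigid} gives $\tilde F=\pm F$.

Apply the sign change in~\eqref{eq:sym} to $\tilde x$ if necessary; it preserves $\Psi_m$. Then $x$ and $\tilde x$ share $(F,\Sigma,S)$. For fixed $(F,\Sigma,S)$, the map $\Psi_m$ is affine in $(\bar B,G)$, and its differential at $x$ is injective. Hence $\tilde x=x$. The fiber thus consists of $x$ and its sign change.

\emph{Step 3: return to plants.}
The map from $(A,B,Q,R,W,K)$ to the normalized local model is rational. Over $\mathbb C$, and without positivity constraints, it attains every $x\in\mathcal D$ with $G$ invertible. Indeed, take
\begin{gather*}
K=G^{-1}S,\qquad R=G,\qquad Q=-K\tran RK,\\
\sqrt\gamma A=F+\bar BK,\qquad W=\Sigma-F\Sigma F\tran,
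\end{gather*}
so that $P=0$. A nonzero polynomial that vanishes outside $\mathcal V$ therefore pulls back to a nonzero rational function. Hence all pairs outside a proper real algebraic set have their local model in $\mathcal V$.

Fix such a pair. The local model of any consistent plant lies in the same fiber. For $m\ge3$, Step~2 and~\eqref{eq:diff} give~\eqref{eq:conclusion} and the equality of the optimal gains.

Let $m=2$. A consistent plant near $\omega$ has the same normalized local model, since $\Psi_2$ is locally injective. The fiber is finite, so by~\eqref{eq:diff} there are finitely many functions $\tilde J(K+\cdot)-\tilde J(K)$. Each is rational, so it either equals the true one identically or differs from it at almost every small $E$. In the first case, neither set of stabilizing gains contains a boundary point of the other, because each cost is finite on its own set and tends to infinity at its boundary. The two sets are connected and both contain $K$. Hence they coincide, and so do the optimal gains. \hfill$\blacksquare$
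\end{pf}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We move $F$ while keeping $K,\bar B,S,\Sigma,G$ fixed, and then realize the new local model by a nearby plant.

\begin{pf}
\emph{Step 1: an invisible direction.}
In case (i), let $\hat S_0=e_1\tran$ and define the symmetric matrix
\begin{equation*}
\chi(F)=N(\hat S\tran,b_1)+N(\hat S\tran,b_1)\tran .
\end{equation*}
In case (ii), let $\hat S_0=[\,I_m\;\,0\,]+e_1e_n\tran$ and $\chi(F)=\bar B\tran PF$. In both cases, all quantities other than $F$ are treated as fixed parameters. Let $\psi_{12}$ be the $(1,2)$ entry of the function in Lemma~\ref{lem:step}. We claim that, for almost every plant,
\begin{equation}
F\mapsto\big(\chi(F),\,\psi_{12}(F)\big)
\label{eq:submersion}
\end{equation}
has a surjective differential when $K=K^\star$, $\eps=0$ and $\hat S=\hat S_0$. The minors of this differential are analytic on the connected set of plants, so it suffices to check one plant.

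Take $A=0$, $\bar B=[\,I_m\;\,0\,]\tran$, and identity matrices for $Q,R,W$. Then $K^\star=0$, $F=0$, $P=\Sigma=I$, $G=2I$, and $\delta\psi=\frac12\hat S_0\,\delta F$. In case (i), $\delta\chi$ is twice the symmetric part of $(I+e_1e_1\tran)\,\delta F$, so it ranges over all symmetric matrices. The direction $\delta F=e_1e_2\tran-2e_2e_1\tran$ has $\delta\chi=0$ and $\delta\psi_{12}=\frac12$. In case (ii), $\delta\chi$ consists of the first $m$ rows of $\delta F$. The direction $\delta F=e_ne_2\tran$ has $\delta\chi=0$ and $\delta\psi_{12}=\frac12$. This proves the claim.

\emph{Step 2: the second plant.}
Fix a plant for which the claim holds, $A$ is invertible and $B\ne0$. Let $D=G^{-1}\hat S_0$, with $G$ evaluated at $K^\star$, and put $K=K^\star+\eps D$. The value matrices at $K$ and $K^\star$ differ by $O(\eps^2)$, by~\eqref{eq:XE}. Hence $\hat S\coloneqq S/\eps$ tends to $\hat S_0$ as $\eps\to0$.

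From now on, all quantities are evaluated at $K$. Apply the implicit function theorem with parameters to~\eqref{eq:submersion}. For all small $\eps$ and $\kappa$, it gives $\tilde F=F+O(\kappa)$, uniformly in $\eps$, such that
\begin{equation}
\chi(\tilde F)=\chi(F),\qquad\psi_{12}(\tilde F)=\psi_{12}(F)+\kappa .
\label{eq:shift}
\end{equation}
Put $\tilde W=\Sigma-\tilde F\Sigma\tilde F\tran$. There is a symmetric $\tilde P=P+O(\kappa)$ with
\begin{subequations}
\begin{align}
\bar B\tran\tilde P(\tilde F+\bar BK)&=\bar B\tran P(F+\bar BK),\label{eq:P1}\\
\tr(\tilde P\tilde W)&=\tr(PW).\label{eq:P2}
\end{align}
\end{subequations}
Indeed, in case (ii) the matrix $P$ itself solves~\eqref{eq:P1}. In case (i), $\tilde F+\bar BK$ is invertible, so~\eqref{eq:P1} only prescribes the vector $\tilde Pb_1$, within $O(\kappa)$ of $Pb_1$. Since $m<n$, there is $z\ne0$ with $\bar B\tran z=0$. Adding an $O(\kappa)$ multiple of $zz\tran$ gives~\eqref{eq:P2} and preserves~\eqref{eq:P1}.

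Define $\omega_\eps=(\tilde A,B,\tilde Q,\tilde R,\tilde W)$ by
\begin{gather*}
\sqrt\gamma\tilde A=\tilde F+\bar BK,\qquad\tilde R=G-\bar B\tran\tilde P\bar B,\\
\tilde Q=\tilde P-\tilde F\tran\tilde P\tilde F-K\tran\tilde RK .
\end{gather*}
It is within $O(\kappa)$ of $\omega$. For a small fixed $\kappa>0$, it is therefore a plant in $\mathcal N$ that $K$ stabilizes. By construction it has the same $J$, $\Sigma$ and $G$ at $K$. It also has the same $S$, by~\eqref{eq:P1} and the identity $S=GK-\bar B\tran P(F+\bar BK)$. In case (i) it has the same $\Lambda$, by~\eqref{eq:shift} and Lemma~\ref{lem:blocks}. So the information agrees. By~\eqref{eq:step},
\begin{equation*}
K^\star(\omega_\eps)-K^\star(\omega)=-\eps^2G^{-1}\big(\psi(\tilde F)-\psi(F)\big),
\end{equation*}
and~\eqref{eq:gap} follows from~\eqref{eq:shift}.

\emph{Step 3: consequences.}
An update returns the same gain for both plants, so it errs by at least $c\,\eps^2/2$ on one of them. Both optimal gains are within $O(\eps)$ of $K$. Hence the update is not superquadratic on $\mathcal N$. Every nonempty open set of plants is a neighborhood of some plant to which Step~2 applies.

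Finally, fix a small $\eps$. The choices in Step~2 can be made smoothly for all pairs near $(\omega,K)$, with $\hat S=S/\eps$. Differentiating in $\kappa$ at $\kappa=0$ gives a smooth vector field on an open set of pairs. Along its trajectories, $\mathcal I$ and $G$ are constant, while the $(1,2)$ entry of $GK^\star$ has derivative $-\eps^2$. In a flow box, an update is therefore exact at no more than one point of each trajectory. By Fubini's theorem, it cannot be exact at almost every pair. \hfill$\blacksquare$
\end{pf}

\end{document}
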